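\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{exmp}{Example}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\CV}{\mathcal V}
\newcommand{\CW}{\mathcal W}
\newcommand{\CO}{\mathcal O}
\newcommand{\CD}{\mathcal D}
\newcommand{\CH}{\mathcal H}
\newcommand{\CL}{\mathcal L}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title[Quotients and One-Fold Prolongation]{Quotients of Control Systems Linearizable by One-Fold Prolongation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Klotz and Vassiliou proved that a symmetry reduction of a static feedback linearizable control system is again static feedback linearizable. We extend this to endogenous dynamic feedback. Suppose that a smooth system becomes static feedback linearizable when $\delta$ of its inputs, chosen after a static feedback, are each differentiated once. We prove that every quotient has the same property, with at most $\delta$ inputs differentiated, near each point satisfying a constant rank condition; such points are dense. The number $\delta$ is arbitrary, the prolongation need not respect the symmetry, and the quotient need not come from a group. We construct a flat output of the quotient without integration and compute its Brunovsk\'y signature. The result is sharp. For every $m\geq4$ there is an $m$-input system, linearized by differentiating one input twice, whose quotient by a one-parameter group requires exactly $m-1$ integrators. More generally, a bound on the number of integrators, per input or in total, passes generically to all symmetry reductions of all systems if and only if it is $0$ or $1$. For two-input systems, a bound of two integrators in total also passes generically to symmetry reductions.
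\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}

When a control system $\CV$ is invariant under a Lie group $G$, the invariants of the action obey a smaller control system, the quotient $\CV/G$. Linearizable quotients underlie the constructions of partial and dynamic feedback linearizations in \cite{DTV18,CKV24}. One therefore wants to know which kinds of linearizability pass from $\CV$ to $\CV/G$.

Klotz and Vassiliou settled the static case. Under constant rank assumptions, if $\CV$ is static feedback linearizable and $G$ is control admissible, then $\CV/G$ is static feedback linearizable \cite[Theorem 10]{KV25}. Their analysis of transversality also gives the signature of the quotient \cite[Theorems 7 and 12]{KV25}.

This paper asks how much dynamic feedback can be allowed in that theorem. We measure an endogenous linearizing feedback by two integers. Its \emph{dimension} is the total number of integrators. Its \emph{depth} is, informally, the largest number of integrators in one input channel. Depth $0$ is static feedback. Depth $1$ is the one-fold prolongation of any number of inputs after a static feedback.

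The static theorem cannot simply be applied to the prolonged system, because $G$ need not act on it. Indeed, it can happen that no linearizing feedback of least dimension is invariant (Example \ref{ex:SE2}). One could put the group variables into the compensator, but the result has $\dim G$ extra states and is not endogenous.

We show that linearizations of depth at most $1$ nevertheless descend, at all points where certain ranks are locally constant, and with no increase in dimension. We also show that the corresponding statement is false for every larger depth.

\subsection{Outline of Paper}
All objects are smooth and all results are local. As in \cite{KV25}, feedback transformations may depend on time.

\begin{itemize}
\item Section \ref{sec:geometry} describes a linearization by a flag of integrable bundles and defines its dimension and depth.
\item Section \ref{sec:quotients} extends the transverse ranks of \cite{KV25} to this setting. It introduces a condition, weaker than invariance, which holds automatically in depth $1$.
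\item Section \ref{sec:descent} contains the main result, Theorem \ref{thm:main}, and the signature of the quotient.
\item Section \ref{sec:two} treats symmetry reductions of two-input systems with two integrators, at generic points.
\item Section \ref{sec:example} gives examples which prove that the main result is sharp.
\end{itemize}

\subsection{Relation to Other Work}
The closest result is \cite[Theorem 10]{KV25}. It is the case of Theorem \ref{thm:main} in which the depth is $0$ and the quotient comes from a control admissible group. Control-affine systems linearizable by a one-fold prolongation of a single input were characterized by Nicolau and Respondek \cite{NR17}. Two-input systems needing two integrators were characterized by Gst\"ottner, Kolar and Sch\"oberl \cite{GKS21}; see also \cite{NRL25}. The near uniqueness of the input to be prolonged, on which Section \ref{sec:two} rests, is in the spirit of those papers. Flat outputs that respect a symmetry are constructed for certain mechanical systems in \cite{WKK22}.

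Chetverikov \cite{Che04} states that dynamically linearizable systems are flat. Ollivier and Sadik \cite{OS17} state that a subsystem of a flat system with at most two inputs is flat. These statements are qualitative and do not bound the compensator. We neither use nor confirm them.

Several tools are borrowed. The flag $E$ below is that of Aranda-Bricaire, Moog and Pomet \cite{AMP95}. Producing invariants by restriction to a cross-section is the method of Fels and Olver \cite{FO99}. Our cross-section and generators are modelled on the minimal order cross-sections and edge invariants of Olver \cite{Olv07}, and on Ritt's proof of the differential L\"uroth theorem \cite{Rit50}. The additional difficulty here is that the group does not preserve the order of jets of the flat output.

\section{Geometry of Dynamic Linearizations}\label{sec:geometry}

Let $\CV$ denote the control system
\begin{equation}\label{eq:system}
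\dot x=f(t,x,u),\qquad x\in\R^n,\quad u\in\R^m,
\end{equation}
and also the distribution $\spn\{\partial_t+f\cdot\partial_x,\partial_u\}$ on the manifold $M$ with coordinates $(t,x,u)$. No condition is placed on the rank of $\partial f/\partial u$. Let $M^\infty$ be the space with coordinates $t,x,u,\dot u,\ldots$ and the product topology, and let $D$ be the total time derivative.

We work with germs at a point $p\in M^\infty$. Let $\CO$ be the ring of germs of smooth functions of finitely many coordinates. \emph{The differential $d$ is always taken with $t$ held fixed.} Let $\Omega$ be the free $\CO$-module on $dx,du,d\dot u,\ldots$, with
\[
D(g\,dh)=(Dg)\,dh+g\,d(Dh).
\]
A \emph{sub-bundle} of $\Omega$ is the span of finitely many forms that are independent at $p$. It is \emph{integrable} if these forms can be chosen exact.

A point is \emph{generic} for a given argument if each of the countably many matrices in that argument has constant rank near it. Generic points are dense by Baire's theorem. At such points the sums and intersections that we form are sub-bundles.

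Put
\[
\begin{aligned}
E_j&=\spn\{dx,du,\ldots,du^{(j-1)}\} &&(j\geq0),\\
E_{j-1}&=\{\theta\in E_j\mid D\theta\in E_j\} &&(j\leq0).
\end{aligned}
\]
The second formula is also true for $j\geq1$. The flag $E$ is invariant under static feedback. For any flag we write $\gr_jE=E_j/E_{j-1}$. At generic points, $D$ induces injective bundle maps $\gr_jE\to\gr_{j+1}E$, and these are bijective for $j\geq1$.

\begin{defn}\label{def:lin}
A \textbf{linearization} of $\CV$ at $p$ consists of functions $y^1,\ldots,y^m\in\CO$ and integers $k_1,\ldots,k_m\geq0$ with the following properties, where $y^i_a=D^ay^i$.
\begin{enumerate}
\item The forms $dy^i_a$, $a\geq0$, are a basis of $\Omega$; that is, $y$ is a flat output.
\item The integrable sub-bundles
\[
F_j=\spn\{dy^i_a\mid 0\leq a<k_i+j\},\qquad j\in\mathbb Z,
\]
satisfy $E_j\subset F_j$ for all $j\geq0$.
\end{enumerate}
Its \textbf{dimension} is $\delta=\sum_ik_i-n$. Its \textbf{depth} is the least $s\geq0$ such that $F_j\subset E_{j+s}$ for all $j\geq0$.
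\end{defn}

This is the usual notion of linearization by endogenous feedback \cite{FLMR99}. The functions $t,y^i_a$ are coordinates on $M^\infty$, and a linearization at $p$ is also one at nearby points. Choose $\delta$ functions $\chi$ with $F_0=E_0\oplus\spn\{d\chi\}$. They are the states of the compensator, and they depend only on $t,x,u,\ldots,u^{(s-1)}$. The extended system, with state $(x,\chi)$ and inputs $y^i_{k_i}$, is equivalent to the Brunovsk\'y normal form with chains of lengths $k_i$. Its \emph{signature} is
\[
\langle\Delta_1-\Delta_2,\ \Delta_2-\Delta_3,\ \ldots\rangle,\qquad \Delta_j=\#\{i\mid k_i\geq j\}.
\]

\begin{rem}\label{rem:onefold}
Depth $0$ means static feedback linearizability. If the depth is at most $1$, then $\chi=\chi(t,x,u)$, and a static feedback makes these functions the first $\delta$ inputs. A rank count gives $F_1=E_1+\spn\{d\dot\chi\}$. Thus $\CV$ becomes static feedback linearizable when these $\delta$ inputs are differentiated once. Conversely, every such prolongation gives a linearization of depth at most $1$ and dimension $\delta$.
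\end{rem}

The \emph{level} of a nonzero form $\theta$, written $\lev\theta$, is the least $j$ with $\theta\in F_j$. The level of a function is that of its differential, so $y^i_a$ has level $a-k_i+1$. The coefficients of highest level in $\theta$ reappear one level higher in $D\theta$. Hence
\begin{equation}\label{eq:level}
\lev D\theta=\lev\theta+1 .
\end{equation}
Integrability of $F_j$ gives
\begin{equation}\label{eq:frob}
\theta\in F_j\quad\Longrightarrow\quad d\theta\equiv0\mod F_j .
\end{equation}

\begin{lem}\label{lem:basic}
Consider a linearization of dimension $\delta$ and depth $s$.
\begin{enumerate}
\item At a generic point, for $j\geq0$ and $l\geq1$, the rank $n_l$ of
\[
(F_j\cap E_{j+l})/(F_j\cap E_{j+l-1})
\]
does not depend on $j$. Moreover $n_1\geq n_2\geq\cdots$ and $\sum_l n_l=\delta$.
\item At every point, $s\leq\delta$.
\item At a generic point, $E_j\subset F_j\subset E_{j+s}$ for all $j\in\mathbb Z$.
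\end{enumerate}
\end{lem}

\begin{proof}
(1) Call the rank $n^j_l$. For each $j$ we have $\sum_ln_l^j=\rk F_j-\rk E_j=\delta$. The injections induced by $D$ give $n_l^j\leq n_l^{j+1}$, so equality holds. The inclusion $F_j\subset F_{j+1}$ gives $n^j_{l+1}\leq n_l^{j+1}$.

(2) By (1), $n_l=0$ for $l>\delta$. So $F_j\subset E_{j+\delta}$ at generic points, and then everywhere by continuity.

(3) Use descending induction on $j\leq 0$. If $\theta\in E_{j-1}$, then $D\theta\in E_j\subset F_j$, and $\theta\in F_{j-1}$ by \eqref{eq:level}. If $\theta\in F_{j-1}$, then $\theta$ and $D\theta$ lie in $F_j\subset E_{j+s}$, so $\theta\in E_{j+s-1}$.
\end{proof}

\section{Quotients and Transverse Ranks}\label{sec:quotients}

\begin{defn}\label{def:quot}
Suppose that a static feedback transformation puts $\CV$ in the form
\begin{equation}\label{eq:cascade}
\dot{\bar x}=\bar f(t,\bar x,\bar u),\qquad \dot z=h(t,\bar x,z,\bar u,v),
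\end{equation}
with state $(\bar x,z)$ and input $(\bar u,v)$, where $z$ or $v$ may be absent. Then the system $\bar\CV$ given by the first equation is a \textbf{quotient} of $\CV$.
\end{defn}

Recall from \cite{DTV18,KV25} that a \emph{control symmetry group} $G$ acts regularly on $M$ by static feedback transformations preserving $\CV$, and has orbits of dimension $r=\dim G$ in $(t,x)$-space. Take $t,\bar x,\bar u$ to be invariants of $G$, and complete them by $r$ state coordinates $z$. The functions $D\bar x$ are invariant, so we obtain \eqref{eq:cascade} with $v$ absent and $\bar\CV=\CV/G$.

Let $\boldsymbol\Gamma$ be the bundle spanned by the infinitesimal generators, and let $\CV^{(j)}$ be the derived flag of $\CV$. The group is \emph{control admissible} if, in addition, $r<n$ and $\boldsymbol\Gamma\cap\CV^{(1)}=0$. Our positive results do not need this. Our counterexamples satisfy it.

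Objects belonging to $\bar\CV$ carry a bar; in particular $\bar p$ is the image of $p$. Then $\bar\CO\subset\CO$, and $D$ restricts to the total derivative of $\bar\CV$. Put $P=\CO\bar\Omega\subset\Omega$. This module is stable under $D$, and
\begin{equation}\label{eq:EP}
E_j\cap P=\CO\bar E_j\qquad(j\geq0).
\end{equation}
The letter $\zeta$ will range over the \emph{fibre coordinates}, which are the components of $z,v,\dot v,\ldots$. The operator $\partial_\zeta$ acts on $P$ by differentiating coefficients in the basis $d\bar x,d\bar u,\ldots$.

\begin{defn}\label{def:regular}
Given a linearization of $\CV$ and a quotient, put $K_j=F_j\cap P$. The point $p$ is \textbf{regular} if, for each $j$, the map $F_j\to\Omega/P$ has constant rank $\varrho_j$ near $p$.
\end{defn}

Regular points are dense. At a regular point $K_j$ is a sub-bundle with fibre $F_j(p)\cap P(p)$.

For a group quotient, $P$ is the annihilator of the prolonged generators $X_1,\ldots,X_r$. Hence $\varrho_j$ is the rank of the matrix $(X_ly^i_a)$ with $a<k_i+j$, and $\varrho_j=r$ for $j\geq0$. We call
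\[
r_j=r-\varrho_{-j}\qquad(j\geq0)
\]
the \emph{transverse ranks}. In depth $0$ the annihilator of $F_{-j}$ and $dt$ in $TM$ is $\CV^{(j)}\cap\ker dt$. In that case $r_j=\rk(\boldsymbol\Gamma\cap\CV^{(j)})$, as in \cite{KV25}.

If the flag $F$ were invariant we would have $\partial_\zeta K_j\subset K_j$. The next definition allows a loss of one level.

\begin{defn}\label{def:tame}
A linearization is \textbf{tame} for a quotient if
\begin{equation}\label{eq:tame}
\partial_\zeta K_j\subset K_{j+1}\quad\text{for every fibre coordinate }\zeta
\end{equation}
holds for all sufficiently large $j$.
\end{defn}

\begin{lem}\label{lem:tame}
\leavevmode
\begin{enumerate}
\item A tame linearization satisfies \eqref{eq:tame} for every $j\in\mathbb Z$.
\item A linearization of depth at most $1$ is tame for every quotient.
\item Let $G$ be a control symmetry group. Suppose that for large $j$ there are $G$-invariant sub-bundles $L_j$ with $F_{j-1}\subset L_j\subset F_j$. Then the linearization is tame for $\CV/G$.
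\end{enumerate}
\end{lem}

\begin{proof}
(1) The commutator $[\partial_\zeta,D]$ annihilates $\bar\CO$. So, as an operator on $P$, it equals $\sum_{\zeta'}(\partial_\zeta D\zeta')\,\partial_{\zeta'}$, where only finitely many terms act on a given form. Assume \eqref{eq:tame} for $j+1$, and let $\theta\in K_j$. Both $\theta$ and $D\theta$ lie in $K_{j+1}$. Therefore
\[
D\partial_\zeta\theta=\partial_\zeta D\theta-[\partial_\zeta,D]\theta\in K_{j+2},
\]
and $\partial_\zeta\theta\in K_{j+1}$ by \eqref{eq:level}.

(2) For $j\geq0$, intersect $F_j\subset E_{j+1}\subset F_{j+1}$ with $P$. By \eqref{eq:EP} this gives $K_j\subset\CO\bar E_{j+1}\subset K_{j+1}$. The middle term is stable under every $\partial_\zeta$.

(3) For a prolonged generator $X$ we have $\CL_XF_j\subset L_{j+1}\subset F_{j+1}$. In the coordinates \eqref{eq:cascade}, $X=\sum_\zeta X(\zeta)\partial_\zeta$, and $\CL_X$ acts on $P$ by the same formula. Thus $\CL_XK_j\subset K_{j+1}$. The $r\times r$ matrix $(X_l(\zeta))$ is invertible, and \eqref{eq:tame} follows.
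\end{proof}

\section{Descent of Linearizations to a Quotient}\label{sec:descent}

We now restrict the flag $F$ to a cross-section of the quotient map. Restriction preserves integrability, but it does not commute with $D$. Tameness controls the error.

\begin{thm}[Descent of tame linearizations]\label{thm:descent}
Let $\bar\CV$ be a quotient of $\CV$. Let $(y,k)$ be a tame linearization of $\CV$, of dimension $\delta$ and depth $s$, at a regular point $p$. Then $\bar\CV$ has a linearization $(w,\bar k)$ at $\bar p$, of dimension at most $\delta$ and depth at most $s$, with
\begin{equation}\label{eq:sig}
\bar\Delta_j=\Delta_j-(\varrho_{1-j}-\varrho_{-j})\qquad(j\geq1).
\end{equation}
Each $w^i$ is the restriction of a derivative of $y^i$ to a cross-section.
\end{thm}

\begin{proof}
\emph{Step 1: the coordinates to be frozen.}
Identify $\gr_jF(p)$ with a coordinate subspace of $\R^m$ by sending $dy^i_{k_i+j-1}$ to the $i$th basis vector $e_i$. The maps induced by $D$ become inclusions. By regularity, $S_j=\gr_jK(p)$ is a subspace of $\gr_jF(p)$. Since $DK_j\subset K_{j+1}$, we have $S_j\subset S_{j+1}$.

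Let $I_j\subset\{1,\ldots,m\}$ be the set of positions of the last nonzero entries of nonzero vectors in $S_j$. Then $I_j\subset I_{j+1}$, and the coordinate projection $S_j\to\R^{I_j}$ is bijective. Put $I=\bigcup_jI_j$. For $i\in I$, let $j_i$ be the least $j$ with $i\in I_j$, and put
\[
b_i=k_i+j_i-1\geq0 .
\]
For $i\notin I$ put $b_i=\infty$.

Call $y^i_a$ \emph{frozen} if $a<b_i$, and \emph{free} otherwise. A coordinate $y^i_a$ of level $j$ is free exactly when $i\in I_j$. Let $Z_j$ be spanned by the differentials of the frozen coordinates of level at most $j$. Then $\gr_jZ(p)$ is complementary to $S_j$ in $\gr_jF(p)$. By induction on $j$,
\begin{equation}\label{eq:split}
F_j=K_j\oplus Z_j
\end{equation}
at $p$, and hence as sub-bundles.

\emph{Step 2: the cross-section.}
Let $t_0=t(p)$, and define $\Sigma\subset M^\infty$ by
\begin{equation}\label{eq:Sigma}
y^i_a=y^i_a(p)+(t-t_0)\,y^i_{a+1}(p)\qquad(a<b_i).
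\end{equation}
Its ring of germs $\CO_\Sigma$ consists of the functions of $t$ and the free coordinates. Let $\iota$ denote restriction of functions and forms to $\Sigma$. Since $d$ holds $t$ fixed, $\iota Z_j=0$.

We claim that $\iota:\bar\CO\to\CO_\Sigma$ is bijective. By \eqref{eq:split}, $\iota$ is injective on $P(p)$. So the functions $\iota\bar x,\iota\bar u,\ldots$ have independent differentials at $p$, which proves injectivity. By \eqref{eq:split} again, the differential of each free coordinate is $\iota\theta$ for some $\theta\in P$. That coordinate is therefore a smooth function of $t$ and finitely many of $\iota\bar x,\iota\bar u,\ldots$. This proves surjectivity.

Put $\sigma=(\iota|_{\bar\CO})^{-1}\circ\iota:\CO\to\bar\CO$, and extend $\sigma$ to forms so that it commutes with $d$. It is the substitution of $\sigma\zeta\in\bar\CO$ for each fibre coordinate $\zeta$. On $P$ it acts only on coefficients, so $(\sigma\theta)(\bar p)=\theta(p)$ for $\theta\in P$. Hence
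\[
\Phi_j:=\sigma K_j=\sigma F_j
\]
is a sub-bundle of $\bar\Omega$ with $\Phi_j(\bar p)=K_j(p)$ and $\gr_j\Phi(\bar p)=S_j$. Since $\sigma$ fixes $\bar\Omega$, the union of the $\Phi_j$ is $\bar\Omega$.

\emph{Step 3: the total derivative.}
For $\theta\in P$ the chain rule gives
\begin{equation}\label{eq:chain}
D\sigma\theta=\sigma D\theta+\sum_\zeta c_\zeta\,\sigma(\partial_\zeta\theta),
\qquad c_\zeta=D\sigma\zeta-\sigma D\zeta .
\end{equation}
By Lemma \ref{lem:tame}(1), it follows that $D\Phi_j\subset\Phi_{j+1}$ for all $j$.

The two sides of each equation \eqref{eq:Sigma} have the same total derivative at $p$. By Hadamard's lemma, the total derivative of any germ that vanishes on $\Sigma$ is therefore zero at $p$. The germ $\sigma\zeta-\zeta$ vanishes on $\Sigma$, so $c_\zeta(\bar p)=0$.

Thus $(D\sigma\theta)(\bar p)=(D\theta)(p)$. In other words, the map $\gr_j\Phi\to\gr_{j+1}\Phi$ induced by $D$ is, at $\bar p$, the inclusion $S_j\subset S_{j+1}$.

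\emph{Step 4: the flat output.}
For $i\in I$ put
\[
w^i=\sigma y^i_{b_i},\qquad \bar k_i=k_i-b_i=1-j_i .
\]
The form $dw^i$ is the image under $\sigma$ of the $K_{j_i}$-component of $dy^i_{b_i}$ in \eqref{eq:split}. Its class at $\bar p$ is thus the vector $\epsilon_i\in S_{j_i}$ that agrees with $e_i$ in the positions $I_{j_i}$. The projections to $\R^{I_j}$ of the $\epsilon_i$ with $i\in I_j$ form a block triangular matrix with identity blocks on the diagonal. So these $\epsilon_i$ are a basis of $S_j$.

By Step 3, for $j\geq j_i$ the form $D^{j-j_i}dw^i$ lies in $\Phi_j$ and has class $\epsilon_i$. Induction on $j$ shows that
\[
\{dw^i_a\mid i\in I,\ 0\leq a<\bar k_i+j\}
\]
is a basis of $\Phi_j$. Hence the $dw^i_a$ are a basis of $\bar\Omega$.

For $j\geq0$, intersect $E_j\subset F_j\subset E_{j+s}$ with $P$ and apply $\sigma$. By \eqref{eq:EP},
\[
\bar E_j\subset\Phi_j\subset\bar E_{j+s}.
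\]
Comparing the growth of the ranks gives $\#I=\bar m$. The bundle $\bar E_1\subset\Phi_1$ generates $\bar\Omega$ under $D$. So every $w^i$ must occur in the basis of $\Phi_1$, which means $\bar k_i\geq0$. Thus $(w,\bar k)$ is a linearization of depth at most $s$.

Its dimension is that of $K_0(p)/\bar E_0(\bar p)$. This space embeds in $F_0(p)/E_0(p)$, which has dimension $\delta$. Finally, $\bar\Delta_j=\dim S_{1-j}$ and $\rk K_j=\rk F_j-\varrho_j$, and these give \eqref{eq:sig}.
\end{proof}

\begin{thm}[One-fold prolongations descend]\label{thm:main}
Suppose that, at $p$, the system $\CV$ becomes static feedback linearizable after a static feedback and a one-fold prolongation of $\delta\geq0$ inputs. Let $\bar\CV$ be any quotient of $\CV$ for which $p$ is regular. Then, at $\bar p$, the system $\bar\CV$ becomes static feedback linearizable after a static feedback and a one-fold prolongation of at most $\delta$ inputs.
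\end{thm}

\begin{proof}
By Remark \ref{rem:onefold}, $\CV$ has a linearization of dimension $\delta$ and depth at most $1$. It is tame by Lemma \ref{lem:tame}(2). Apply Theorem \ref{thm:descent}, and then Remark \ref{rem:onefold} to $\bar\CV$.
\end{proof}

\begin{cor}\label{cor:group}
Let $G$ be a control symmetry group of $\CV$. Let $\CV$ have a linearization of dimension $\delta$ and depth $s\leq1$ at a point $p$ near which the transverse ranks are constant. Then $\CV/G$ has a linearization at $\bar p$ of dimension $\delta$, depth at most $s$, and signature
\[
\langle\bar\Delta_1-\bar\Delta_2,\ \bar\Delta_2-\bar\Delta_3,\ \ldots\rangle,\qquad
\bar\Delta_j=\Delta_j-(r_j-r_{j-1}).
\]
\end{cor}

\begin{proof}
Apply Lemma \ref{lem:tame}(2) and Theorem \ref{thm:descent}. Here $\rk K_0=n+\delta-r$ and $\varrho_{1-j}-\varrho_{-j}=r_j-r_{j-1}$.
\end{proof}

For $s=0$ this recovers Theorem 10 and the signature formula of Theorem 12 in \cite{KV25}.

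\begin{rem}
Regularity cannot be omitted, even in depth $0$. The system $y^{(3)}=u$ has the control admissible symmetry $t\partial_y+\partial_{\dot y}$. With $\xi=y-t\dot y$ and $\eta=\ddot y$, the quotient is $\dot\xi=-t\eta$, $\dot\eta=u$. It is not static feedback linearizable at $t=0$.
\end{rem}

For complex quantities we write $\chi\times\chi'=\operatorname{Re}\chi\operatorname{Im}\chi'-\operatorname{Im}\chi\operatorname{Re}\chi'$. Inside a span or an inclusion, a complex or vector-valued form stands for its real components.

\begin{exmp}\label{ex:SE2}
Let $\psi=A+\ii B$, and consider the system
\[
\psi^{(3)}=u\in\mathbb C,\qquad \dot z=\ddot\psi\times u+h,\qquad \dot h=v,
\]
with eight states and three inputs. Where $\dot\psi\neq0$, the group $G=SE(2)$ of motions of the $\psi$-plane is a control symmetry group. Since $D(z-\ddot A\ddot B)=h-2\ddot BA^{(3)}$, the data
\[
y=(A,\ B,\ z-\ddot A\ddot B),\qquad k=(4,3,2)
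\]
give a linearization of dimension $1$.

No linearization of dimension $1$ has a $G$-invariant extended state bundle $F_0$. To see this, work at a generic point. The form $\theta=dz-\ddot\psi\times d\ddot\psi$ satisfies $D\theta=dh-2u\times d\ddot\psi$. Hence
\[
E_{-1}=\spn\{d\psi,d\dot\psi,\theta\},\qquad E_{-2}=\spn\{dA,dB\}.
\]
By \eqref{eq:frob} applied to $\theta$, some nonzero combination of $d\ddot A,d\ddot B$ lies in $F_{-1}$. By \eqref{eq:level}, the same combination of $dA,dB$ lies in $F_{-3}$. Lemma \ref{lem:basic} gives $F_{-3}\subset E_{-2}$, and equality would force $\delta\geq2$. So the integrable bundle $F_{-3}$ defines, for each $t$, a line field on the $\psi$-plane. It is not invariant under rotations about a point of its domain. Since $F_0$ determines $F_{-3}$ through \eqref{eq:level}, $F_0$ is not invariant.

Corollary \ref{cor:group} applies nonetheless. At a point with $A=\dot A=\ddot A=0$ and $\dot B>0$, the frozen coordinates are $A,\dot A,B$. In terms of the invariants $\rho=|\dot\psi|$ and $\xi+\ii\eta=\rho\ddot\psi/\dot\psi$, the construction gives
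\[
w=(-\eta,\ \rho,\ z+\xi\eta),\qquad\bar k=(2,2,2).
\]
As a check, $\dot\rho=\xi$ and $\dot w^3=2\xi\dot\eta+\eta(\xi^2+\eta^2)/\rho+h$. Thus $w$ and $\dot w$ determine the five states $\rho,\xi,\eta,z,h$ of the quotient and the one compensator state $\dot\eta$.
\end{exmp}

\section{Control Systems with Two Inputs}\label{sec:two}

With two inputs one can go a step further. The next theorem covers, for instance, the symmetry reductions of the PVTOL system, which is linearized by two integrators in one channel \cite{MDP96}.

\begin{thm}\label{thm:two}
Let $m=2$ and let $G$ be a control symmetry group of $\CV$. Suppose that $\CV$ has a linearization of dimension at most $2$ on an open set $U\subset M^\infty$. Then for all $p$ in a dense subset of $U$, the quotient $\CV/G$ has a linearization of dimension at most $2$ at $\bar p$.
\end{thm}

\begin{proof}
Since $U$ may be replaced by any open subset, it suffices to find one such point. A linearization of depth at most $1$ has dimension at most $m=2$. By Theorem \ref{thm:main} we may therefore assume that no such linearization exists at any point of $U$. We work at a generic point. In Lemma \ref{lem:basic} we then have $s=2$ and $n_1=n_2=1$.

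Put $L_j=F_j\cap E_{j+1}$, so that $F_{j-1}\subset L_j\subset F_j$. Use $D$ to identify each $\gr_jE$ with a sub-bundle of the rank two bundle $\gr_1E$. Let $\ell$ be the line bundle $L_0/E_0$. Then $L_j/E_j\subset\ell$ for all $j$, with equality for $j\geq0$. If $\ell$ is invariant under the flows of the generators of $G$, then so is $L_j$ for $j\geq0$. Lemma \ref{lem:tame}(3) and Theorem \ref{thm:descent} then finish the proof. By continuity of the flows, it is enough to show that $\ell$ is one of at most two lines determined by $\CV$ alone.

We have $E_j=0$ for $j\ll0$. Suppose every $E_j$ were integrable. Then we could choose, level by level, functions whose differentials complete $E_{j-1}+DE_{j-1}$ to $E_j$. As in \cite{GS92}, they would give a linearization of depth $0$. Hence there is $q\leq0$ such that $E_j$ is integrable for $j\geq q$ and $E_{q-1}$ is not.

Write $E_q=\spn\{d\xi\}$ with $\xi\in\R^\nu$, and let $\mu=\rk\gr_qE$. Split $\xi=(\xi',\xi'')$ so that $d\xi'$ is a basis of $\gr_qE$, and put $\upsilon=D\xi'\in\R^\mu$. Then $D\xi''=\phi(t,\xi,\upsilon)$ for some function $\phi$, and $E_{q-1}$ is spanned by the components of
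\[
\theta=d\xi''-\sum_\alpha\phi_{\upsilon^\alpha}\,d\xi'^\alpha .
\]

\emph{Case 1: $\phi$ is not affine in $\upsilon$.}
This case is a form of the ruled manifold criterion \cite{Rou94,Slu93}. We have
\[
d\theta\equiv-\sum_{\alpha,\beta}\phi_{\upsilon^\alpha\upsilon^\beta}\,d\upsilon^\beta\wedge d\xi'^\alpha\mod\Lambda^2E_q .
\]
So the Hessians of the components of $\phi$ span a nonzero subspace of $S^2\gr_1E$ that does not depend on the coordinates.

At the given point, let $\lambda$ be a linear functional on $\gr_1E$ with kernel $\ell$. For each $j$ it induces a functional on $E_{j+1}$ that vanishes on $F_j\cap E_{j+1}$. Extend the latter to a tangent vector $Y_j$ annihilating $F_j$. Since $\theta\in F_{q-1}$, \eqref{eq:frob} gives $d\theta(Y_q,Y_{q-1})=0$. This says that every Hessian vanishes on $\lambda$. Hence $\ell$ is a common linear factor of the Hessians, and there are at most two such factors.

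\emph{Case 2: $\phi$ is affine in $\upsilon$.}
On functions of $(t,\xi)$ we now have $D=g_0+\sum_\alpha\upsilon^\alpha g_\alpha$, where $g_0$ and the $g_\alpha$ are vector fields on $(t,\xi)$-space. The bundle $E_{q-1}$ is the annihilator in $E_q$ of $\CD=\spn\{g_1,\ldots,g_\mu\}$. It is not integrable, so $\mu=2$ and $\CD'=\CD+[\CD,\CD]$ has rank $3$. In particular $E_{j+1}=E_j+DE_j$ for $j\geq q$, and $\nu=n+2q$.

Suppose $\nu=3$; this case is classical \cite{CLM89}. By Pfaff's theorem we may choose $\xi$ so that $E_{q-1}$ is spanned by $d\xi^2-\xi^3d\xi^1$. Then $\dot\xi^2=\xi^3\dot\xi^1+\gamma(t,\xi)$. Where $\dot\xi^1+\partial\gamma/\partial\xi^3\neq0$,
\[
\spn\{d\xi^1,d\xi^2,d\dot\xi^1,d\dot\xi^2\}=E_q+\spn\{d\dot\xi^1\}.
\]
So $(\xi^1,\xi^2)$, with $k_1=k_2=2-q$, is a linearization of depth $1$. This was excluded, and therefore $\nu\geq4$.

The bundle $F_{q-2}\subset E_q$ is integrable and has rank at least $n+2+2(q-2)=\nu-2$. It is thus the annihilator of a time-dependent involutive distribution $\CH$ on $\xi$-space, of rank at most $2$. It cannot be contained in $E_{q-1}$, which has rank $\nu-2$ and is not integrable. Hence $L_{q-1}=E_{q-1}+F_{q-2}$ and $L_{q-1}/E_{q-1}=\ell$. It follows that $\CD\cap\CH$ is spanned by a single vector field $g$, which determines $\ell$. Also $\rk(\CD+\CH)\leq3$.

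Let $\omega$ be a form on $(t,\xi)$-space annihilating $\CD+\CH$. Then $\omega\in L_{q-2}$, so $D\omega\in L_{q-1}$. Therefore
\[
0=(D\omega)(g)=-\omega([g_0,g])-\sum_\alpha\upsilon^\alpha\,\omega([g_\alpha,g])
\]
identically in $\upsilon$. Thus $[g_0,g]$ and $[\CD,g]$ lie in $\CD+\CH$, and so $\CD+\CH=\CD'$. Since $\CH$ is involutive and contains $g$, we obtain
\begin{equation}\label{eq:g}
[g_0,g]\in\CD',\qquad[g,\CD']\subset\CD' .
\end{equation}

These are pointwise linear conditions on $g\in\CD$, and they depend only on $\CV$. If all of $\CD$ satisfied them, the Jacobi identity would show that $g_0,g_1,g_2$ preserve $\CD'$. The annihilator of $\CD'$ would then be a $D$-stable sub-bundle of rank $\nu-3>0$, contradicting \eqref{eq:level}. So \eqref{eq:g} singles out the line spanned by $g$, and with it $\ell$.
\end{proof}

\section{Extended Example: Two Integrators in One Channel}\label{sec:example}

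\subsection{The systems}
Let $N\geq0$. The unknowns are $\psi=A+\ii B\in\mathbb C$, $c\in\R^N$, and real variables $\tau$ and $z_l,g_l,h_l$ for $l=0,1$. The equations are
\begin{equation}\label{eq:W}
\begin{aligned}
\ddot\tau&=|\psi|^2+|\dot c|^2,\\
\dot z_l&=\psi^{(l)}\times\psi^{(l+1)}+g_l,\\
\ddot g_l&=2\,\psi^{(l+1)}\times\psi^{(l+2)}+h_l .
\end{aligned}
\end{equation}
We make \eqref{eq:W} into a control system in two ways.
\begin{itemize}
\item $\CW_N$ has the $N+4$ real inputs $\psi^{(3)},\ c^{(4)},\ \ddot h_0,\ \dot h_1$.
\item $\CW'_e$, for $e\geq0$, has $N=1$ and the five real inputs $\psi^{(3+e)},\ \ddot c,\ h_0^{(2+e)},\ h_1^{(1+e)}$.
\end{itemize}
In both cases the states are $\tau,\dot\tau,z_l,g_l,\dot g_l$, together with $\psi,c,h_0,h_1$ and their derivatives of lower order than the inputs. Both systems are polynomial and control-affine. For $\CW_N$ we set $e=0$.

The group $G=\R$ acts freely and properly by
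\[
\tau\mapsto\tau+\varepsilon,\qquad\psi\mapsto\exp(\ii\varepsilon)\psi,
\]
and preserves \eqref{eq:W}. The action is control admissible. Indeed, $\dot\tau$ is a state, so every vector in the first derived bundle that annihilates $t$ also annihilates $\tau$.

Put $\omega_l=dz_l-\psi^{(l)}\times d\psi^{(l)}$. Writing $\chi=\psi^{(l)}$, we get from \eqref{eq:W}
\begin{equation}\label{eq:omega}
\begin{aligned}
D\omega_l&=dg_l-2\dot\chi\times d\chi,\\
D^2\omega_l&=d\dot g_l-2\ddot\chi\times d\chi-2\dot\chi\times d\dot\chi,\\
D^3\omega_l&=dh_l-2\chi^{(3)}\times d\chi-6\ddot\chi\times d\dot\chi .
\end{aligned}
\end{equation}

\begin{prop}\label{prop:up}
Where $B\neq0$, the system $\CW_N$ becomes static feedback linearizable when the input $A^{(3)}$ is differentiated twice, and $\CW'_e$ has a linearization of depth $e+2$.
\end{prop}

\begin{proof}
Put $\tilde z_l=z_l-A^{(l)}B^{(l)}$ and $y=(A,\tau,c,\tilde z_0,\tilde z_1)$. The first equation of \eqref{eq:W} can be solved for $B$. Then $z_l,g_l,h_l$ are determined in turn, and no relation remains. So $y$ is a flat output.

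For $\CW_N$, which has $n=17+4N$ states, take
\begin{equation}\label{eq:k}
k=(5,\ 5,\ 4,\ldots,4,\ 5,\ 4),
\end{equation}
so that $\sum k_i=n+2$. We claim that
\[
F_0=E_0+\spn\{dA^{(3)},dA^{(4)}\}.
\]
The ranks agree, so it suffices to show that $F_0$ lies in the right side. This is clear for the derivatives of $A$ and $c$. The functions $\tau,\ldots,\tau^{(4)}$ depend only on the state. Finally, $d\tilde z_l=\omega_l-2B^{(l)}dA^{(l)}$, and \eqref{eq:omega} shows that $D^a\omega_l\in E_0$ for $a\leq4-l$. This proves the claim. Differentiating it gives the first assertion.

For $\CW'_e$, add $e$ to each entry of \eqref{eq:k}. Differentiating the claim $e$ times gives, in terms of the flag $E$ of $\CW'_e$,
\[
F_0=E_0+\spn\{dA^{(3+e)},dA^{(4+e)},d\ddot c,\ldots,dc^{(3+e)}\}.
\]
This is a linearization of depth $e+2$.
\end{proof}

\subsection{Linearizations of the quotients}
The functions $\varphi_l=\exp(-\ii\tau)\psi^{(l)}$ are invariant, and
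\begin{equation}\label{eq:phi}
\varphi_{l+1}=D\varphi_l+\ii\dot\tau\varphi_l .
\end{equation}
The states and inputs of the quotient are obtained by deleting $\tau$ and replacing $\psi^{(l)}$ by $\varphi_l$. The linearization of Proposition \ref{prop:up} uses a fixed direction in the $\psi$-plane. The idea of the next proof is that the quotient contains no such direction.

\begin{lem}\label{lem:lower}
Let $\Phi$ be the flag of any linearization of $\CW_N/G$ or $\CW'_e/G$. At a generic point there is an angle $\vartheta\in\bar\CO$ such that, with $\alpha+\ii\beta=\exp(-\ii\vartheta)\,d\varphi_0$,
\[
\alpha\in\Phi_{-4-e},\qquad\beta\in\Phi_{-3-e},\qquad dc\in\Phi_{-4-e}.
\]
\end{lem}

\begin{proof}
Shift the indices of $\Phi$ by $e$, so that all states have level at most $e$. We must then show that $\alpha,dc\in\Phi_{-4}$ and $\beta\in\Phi_{-3}$. The level of a vector of forms is the largest level of its components. Let $w$ be the flat output, and put $\lambda=\lev d\varphi_0$.

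\emph{Step 1: $dc$ and $d\dot\tau$ have level at most $\lambda-1$.}
Suppose that $N\geq1$ and $\gamma=\lev dc\geq\lambda$. The form $\theta=d\dot\tau-2\dot c\cdot dc$ satisfies
\[
D\theta=d|\varphi_0|^2-2\ddot c\cdot dc\in\Phi_\gamma,
\]
so $\theta\in\Phi_{\gamma-1}$. Let $w^i_a$ have level $\gamma$. Then $\partial c/\partial w^i_{a+1}=0$ and $\partial\dot c/\partial w^i_{a+1}=\partial c/\partial w^i_a$. By \eqref{eq:frob},
\[
0=d\theta\Big(\frac{\partial}{\partial w^i_a},\frac{\partial}{\partial w^i_{a+1}}\Big)=2\Big|\frac{\partial c}{\partial w^i_a}\Big|^2 .
\]
So $c$ depends on no coordinate of level $\gamma$, a contradiction. Hence $dc\in\Phi_{\lambda-1}$. The first equation of \eqref{eq:W} now gives $d\ddot\tau\in\Phi_\lambda$, so $d\dot\tau\in\Phi_{\lambda-1}$.

By \eqref{eq:phi} it follows that $\lev d\varphi_l=\lambda+l$. Since $\varphi_{2+e}$ and $h_l^{(1-l+e)}$ are states,
\begin{equation}\label{eq:bounds}
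\lambda\leq-2,\qquad\lev dh_l\leq l-1 .
\end{equation}

\emph{Step 2: the invariant form $\bar\omega_l=dz_l-\varphi_l\times d\varphi_l$ lies in $\Phi_{l-4}$.}
We have $\bar\omega_l=\omega_l+|\varphi_l|^2d\tau$. By \eqref{eq:omega}, $D^3\bar\omega_l$ is a combination, with invariant coefficients, of
\[
dh_l,\quad d\varphi_l,\quad d\varphi_{l+1},\quad d\dot\tau,\quad d\ddot\tau,\quad d\tau^{(3)},\quad d\tau .
\]
The coefficient of $d\tau$ is zero, because $D^3\bar\omega_l\in\bar\Omega$. The other forms have level at most $l-1$, by Step 1 and \eqref{eq:bounds}. Now use \eqref{eq:level}.

\emph{Step 3: $\lambda\leq-3$.}
We have $d\bar\omega_l=-2\operatorname{Re}d\varphi_l\wedge\operatorname{Im}d\varphi_l$. By Step 2 and \eqref{eq:frob}, some nonzero combination of the components of $d\varphi_0$ lies in $\Phi_{-4}$. At a generic point this gives a smooth angle $\vartheta$ with $\alpha\in\Phi_{-4}$.

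Suppose that $\lambda=-2$. Then $\lev\beta=-2$, so $\beta$ and $D\beta$ are independent modulo $\Phi_{-3}$. The forms $\alpha$, $D\alpha$ and $d\dot\tau$ lie in $\Phi_{-3}$. Hence \eqref{eq:phi} gives
\[
\exp(-\ii\vartheta)\,d\varphi_1\equiv-(\dot\vartheta+\dot\tau)\beta+\ii D\beta\mod\Phi_{-3},
\]
and therefore
\[
d\bar\omega_1\equiv2(\dot\vartheta+\dot\tau)\,\beta\wedge D\beta\mod\Phi_{-3}.
\]
But $\bar\omega_1\in\Phi_{-3}$, so $D(\vartheta+\tau)=0$ by \eqref{eq:frob}.

Since $\varphi_0\neq0$ generically, the fibre over our point contains a point with $B\neq0$. There $d(\vartheta+\tau)$ is nonzero, because $\vartheta$ does not depend on $\tau$, and it is annihilated by $D$. This contradicts \eqref{eq:level} for the linearization of Proposition \ref{prop:up}.

Thus $\lambda\leq-3$. This gives $\beta\in\Phi_{-3}$, and Step 1 gives $dc\in\Phi_{-4}$.
\end{proof}

\begin{thm}[Sharpness]\label{thm:sharp}
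\leavevmode
\begin{enumerate}
\item Let $m\geq4$ and $N=m-4$. The least dimension of a linearization, over all points, is $2$ for the $m$-input system $\CW_N$ and is $m-1$ for $\CW_N/G$.
\item Let $s\geq2$ and $e=s-2$. The system $\CW'_e$ has a linearization of depth $s$ where $B\neq0$. Its quotient $\CW'_e/G$ has no linearization of depth at most $s$ at any point.
\end{enumerate}
\end{thm}

\begin{proof}
A linearization persists at nearby points, so lower bounds need only be proved at generic points.

(1) By Lemma \ref{lem:lower}, the bundle $\Phi_0$ of any linearization of $\CW_N/G$ contains
\[
D^3\alpha,\quad D^3\beta,\quad dc^{(4)},\quad D^4\alpha .
\]
The functions $\dot\tau,\ddot\tau,\tau^{(3)}$ depend only on the state. So by \eqref{eq:phi}, $D^3\alpha$ and $D^3\beta$ span the same space modulo $\bar E_0$ as the input differentials $d\varphi_3$. It follows that $D^4\alpha\notin\bar E_1$, and that the $N+3$ listed forms are independent modulo $\bar E_0$. The dimension is therefore at least $N+3=m-1$.

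To attain this bound, increase by one the entries of \eqref{eq:k} that belong to $\tau$ and $c$. For $j\geq0$ consider the $G$-invariant bundles
\[
L_j=E_j+\spn\{d\psi^{(3+j)},dc^{(4+j)}\}.
\]
Since $d\tau^{(5)}\in L_0$, the rank count of Proposition \ref{prop:up} gives $F_j=L_j+\spn\{dA^{(4+j)}\}$. This is a linearization of dimension $N+3$, and $L_j\subset F_j\subset L_{j+1}$. By Lemma \ref{lem:tame}(3) and Theorem \ref{thm:descent}, it descends at regular points.

The system $\CW_N$ has a linearization of dimension $2$ by Proposition \ref{prop:up}. One of dimension at most $1$ would have depth at most $1$ by Lemma \ref{lem:basic}. It would descend by Theorem \ref{thm:main}, contradicting the lower bound.

(2) The first assertion is in Proposition \ref{prop:up}. For any linearization of the quotient, Lemma \ref{lem:lower} gives $dc^{(4+e)}\in\Phi_0$. This is the differential of the $s$th derivative of the input $\ddot c$, so it does not lie in $\bar E_s$.
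\end{proof}

Say that a type of linearization is \emph{preserved by symmetry reduction} if the following holds for every system $\CV$ and every control admissible group $G$: whenever $\CV$ has a linearization of that type on an open set, $\CV/G$ has one at the images of a dense subset of that set.

\begin{cor}\label{cor:iff}
Linearizability with depth at most $s$ is preserved by symmetry reduction if and only if $s\leq1$. Linearizability with dimension at most $\delta$ is preserved by symmetry reduction if and only if $\delta\leq1$.
\end{cor}

\begin{proof}
Sufficiency follows from Theorem \ref{thm:main} and Lemma \ref{lem:basic}(2). Necessity follows from Theorem \ref{thm:sharp}, taking $m=\delta+2$ in part (1).
\end{proof}

\section{An Open Question}

Corollary \ref{cor:iff} allows any number of inputs. For fixed $m$ the picture is incomplete. A bound of two integrators is preserved when $m=2$, by Theorem \ref{thm:two}, and is not preserved when $m\geq4$, by Theorem \ref{thm:sharp}. We have not decided the case $m=3$. Nor have we determined which bounds larger than two are preserved when $m=2$.

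\end{document}
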